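\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\DSM}{\mathcal{D}}
\newcommand{\ER}{Erd{\H o}s--R{\'e}nyi}
\newcommand{\CER}{\mathrm{CorrER}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Two-Step Convergence\\ for Graph Matching via Soft Seeding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph matching seeks a hidden correspondence between the vertices of two graphs.
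The FAQ algorithm runs Frank--Wolfe ascent on an indefinite relaxation of this problem, so its success depends on where it starts.
A theorem of Fang, Sussman and Lyzinski says that, for correlated \ER{} graphs, FAQ reaches the true correspondence in two steps from every sufficiently informative start.
We give a simpler proof, in which the line search and the entire second step follow from one deterministic lemma.
The proof needs a weaker hypothesis and, for fixed edge parameters, lowers the required trace of the start from order $n^{1/2+\delta}$ to order $\sqrt{n\log n}$.
The failure probability printed in the original statement is too small to be true.
We prove the theorem with a corrected bound, which is $e^{-\Theta(n)}$ for fixed parameters, and show that this order cannot be improved.
\end{abstract}

\section{Introduction}

Two networks on the same population can be compared vertex by vertex only after their vertices have been aligned.
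Given $n\times n$ adjacency matrices $A$ and $B$, graph matching estimates the alignment by a permutation matrix in
\begin{equation}\label{eq:gm}
\argmin_{P}\|A-PBP^T\|_F^2 .
\end{equation}
This problem is NP-hard, but one often has a noisy guess at the answer.
How good must the guess be for a fast local method to finish the job?

Fang, Sussman and Lyzinski \cite{FSL} studied this question for the FAQ algorithm \cite{FAQ}.
Their main theorem says that, for correlated random graphs, a guess with about $n^{1/2+\delta}$ correct pairs leads to the true alignment in two iterations, simultaneously for all such guesses.
Their proof, the only one we know of, gives separate probabilistic arguments for the direction of the first step, for its length, and for the second step.

We observe that the last two of these arguments can be dropped.
Suppose that the gradient at the true alignment favors that alignment by a margin of order $n$ per vertex.
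Then, deterministically, any step directed near the truth is taken in full, and the next step lands on the truth.
Here ``near'' allows a number of errors linear in $n$, so a crude union bound is enough to control the first direction.

One part of the original statement must be changed.
For fixed edge parameters it claims failure probability $\exp\{-\Theta(n^{2-\delta}\log n)\}$, but failure has probability at least $e^{-O(n)}$.
We prove the full conclusion, with an exponent of the same order as the one that the argument of \cite{FSL} supports.

We first recall the algorithm and the model (Section~\ref{sec:back}) and review earlier work on seeds (Section~\ref{sec:seed}).
Section~\ref{sec:theory} states the results and outlines the argument.
Complete proofs are in the Appendix.
The only outside result they use, beyond elementary probability, is Birkhoff's theorem that every doubly stochastic matrix is a convex combination of permutation matrices.

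\section{Background}\label{sec:back}

All matrices are $n\times n$ with $n\ge3$.
Adjacency matrices are symmetric, with entries in $\{0,1\}$ and zero diagonal.
We write $\PM$ for the permutation matrices, $\PM_{n,\ell}$ for those with trace at least $\ell$, and $\DSM$ for the doubly stochastic matrices.
The identity is $I$ and the all-ones matrix is $J$.
The \emph{loss} of $D\in\DSM$ is
\[
d(D)=n-\tr(D).
\]
It vanishes only at $I$, and for a permutation it counts the moved vertices.
At most $n^k$ permutations have loss $k$.

\subsection{Fast Approximate QAP Algorithm}

Define the bilinear form
\begin{equation}\label{eq:F}
F(X,Y)=\tr(AXBY^T)=\sum_{i,j,k,l}A_{ij}B_{kl}\,X_{jk}Y_{il}.
\end{equation}
It is symmetric because $A$ and $B$ are.
Solving Eq.~\eqref{eq:gm} amounts to maximizing $F(P,P)$ over $\PM$.
FAQ applies the Frank--Wolfe method \cite{FW} to the objective $F(D,D)$ on $\DSM$.
Starting from $D_0\in\DSM$, it repeats two operations.
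\begin{enumerate}
\item Choose a \emph{search direction} $Q_k\in\argmax_{Q\in\PM}F(D_k,Q)$.
\item Let $D_{k+1}$ maximize the objective on the segment from $D_k$ to $Q_k$.
\end{enumerate}
We say that FAQ \emph{converges to $I$ in at most two steps} if $D_k=I$ for all $k\ge2$, however ties are broken.
The algorithm's final projection onto $\PM$ then returns $I$.

\subsection{Model}

\begin{definition}[Correlated heterogeneous \ER{}]
Let $\Lambda,R\in[0,1]^{n\times n}$ be symmetric.
We write $(A,B)\sim\CER(\Lambda,R)$ if the pairs $(A_{ij},B_{ij})$, $i<j$, are independent, and each consists of two $\mathrm{Bernoulli}(\Lambda_{ij})$ variables with covariance $R_{ij}\Lambda_{ij}(1-\Lambda_{ij})$.
\end{definition}

The true correspondence in this model is $I$.
The parameters may depend on $n$.
Throughout,
\[
v=\max_{i,j}\Lambda_{ij}(1-\Lambda_{ij}),
\qquad
\epsilon=\max_{i,j}\,[\,3\Lambda_{ij}(1-\Lambda_{ij})+2R_{ij}\,]\ \ge\ 3v .
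\]

\section{Seeds}\label{sec:seed}

Prior information can enter a matching algorithm as a constraint or as a starting point.

\subsection{Hard Seeds}

Hard seeds are pairs that are known to be correct and are held fixed.
In dense correlated \ER{} graphs, logarithmically many of them suffice for exact recovery \cite{LFP}.
Ding, Ma, Wu and Xu \cite[Appendix B]{DMWX} allow an adversarial choice of correct seeds.
They first obtain a permutation with few errors and then remove those errors in a second round.
Barak et al.\ \cite[Section 3.7]{Barak} give a related boosting procedure that tolerates a small fraction of wrong seeds.

\subsection{Soft Seeds}

Soft seeds only determine $D_0$, and most of them may be wrong.
Lubars and Srikant \cite{LS} and Yu, Xu and Lin \cite{YXL} analyze one round of common-neighbor counting from a permutation that is independent of the graphs.
For constant edge parameters, \cite{YXL} needs order $\sqrt{n\log n}$ correct pairs.
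Mao, Rudelson and Tikhomirov \cite{MRT}, for sparse graphs, and Araya, Braun and Tyagi \cite{ABT}, for Gaussian weights, allow the start to depend on the data.
They require a linear number of correct pairs and use logarithmically many rounds.
These results concern homogeneous models and algorithms without a line search, so they do not contain the theorem of \cite{FSL}.

\section{Theoretical guarantees in FAQ}\label{sec:theory}

The next two statements are Theorems 3 and 4 of \cite{FSL}, with the probability corrected.
In both, $\delta\in(0,1/2)$ and $n$ is large enough that $n^{2\delta}\ge4096\log n$.
We have not optimized constants.
(The condition on $n$ can be dropped by replacing $700$ with a constant depending on $\delta$, which makes the bounds trivial for the finitely many remaining $n$.)

In the homogeneous model, only the trace of the start matters.

\begin{theorem}\label{thm:hom}
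Let $(A,B)\sim\CER(pJ,rJ)$ with $C=rp(1-p)>0$, and put $\ell=2n^{1/2+\delta}\epsilon/C^2$.
With probability at least
\[
1-2\exp\Bigl\{-\frac{C^2n}{700\,\epsilon}\Bigr\},
\]
FAQ converges to $I$ in at most two steps from every $D_0\in\DSM$ with $\tr(D_0)\ge\ell$.
\end{theorem}

The original statement covers only convex combinations of matrices in $\PM_{n,\ell}$.
That class is smaller: it omits the average of $I$ and an $n$-cycle, which has trace $n/2$.

In the heterogeneous model, we also need the expected gradient to favor $I$.

\begin{theorem}\label{thm:het}
Let $(A,B)\sim\CER(\Lambda,R)$, let $0<C\le\min_{i,j}R_{ij}\Lambda_{ij}(1-\Lambda_{ij})$, and put $\ell=2n^{1/2+\delta}\epsilon/C^2$.
Assume that
\begin{equation}\label{eq:ass}
\Ex F(P,I-Q)\ge C\tr(P)\,d(Q)
\qquad\text{for all }P\in\PM_{n,\ell},\ Q\in\PM .
\end{equation}
With probability at least
\[
1-2\exp\Bigl\{-\frac{C^2n}{700\,\epsilon}\Bigr\},
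\]
FAQ converges to $I$ in at most two steps from every convex combination of matrices in $\PM_{n,\ell}$.
\end{theorem}

The hypothesis in \cite{FSL}, after transposing $Q$ and $Q'$, is that
\begin{equation}\label{eq:old}
\Ex F(P,Q-Q')\ge C\tr(P)\tr(Q-Q')
\end{equation}
for all $P\in\PM_{n,\ell}$ and all $Q,Q'\in\PM$ with $d(Q)<d(Q')$ and $d(Q)<m$, where $m=C^2n^{1-\delta}\log(n)/\epsilon$.
Eq.~\eqref{eq:ass} is just its case $Q=I$.

We obtain both theorems from the following statement.

\begin{theorem}\label{thm:gen}
Let $(A,B)\sim\CER(\Lambda,R)$, and let $0<c\le v$ and $0<\ell\le n$ satisfy
\begin{equation}\label{eq:size}
c^3\ell^2\ge18432\,v\,n\log n .
\end{equation}
Call $D\in\DSM$ \emph{admissible} if $\tr(D)\ge\ell$ and $\Ex F(D,I-Q)\ge c\tr(D)\,d(Q)$ for all $Q\in\PM$.
If $I$ is admissible, then with probability at least
\[
1-2\exp\Bigl\{-\frac{c^2n}{512\,v}\Bigr\},
\]
FAQ converges to $I$ in at most two steps from every admissible matrix.
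\end{theorem}

For fixed $c$, Eq.~\eqref{eq:size} allows $\ell$ of order $\sqrt{n\log n}$.
A single event serves all admissible matrices, so the start may be chosen after seeing the graphs.

Here is an outline of the proof.
Put $\gamma=cn/2$.
One tail bound (Lemma~\ref{lem:tail}) and two union bounds show that, with high probability,
\begin{enumerate}
\item[(a)] $F(I,I-Q)\ge\gamma\,d(Q)$ for every $Q\in\PM$;
\item[(b)] every search direction at an admissible matrix has loss less than $\gamma/6$.
\end{enumerate}
The rest is deterministic (Lemma~\ref{lem:step}).
Under (a), a step in a direction of loss less than $\gamma/6$ is taken in full, and the search direction at any matrix of loss less than $\gamma/2$ is $I$.

\begin{remark}
Three ingredients come from \cite{FSL}: the tail bound for $F(P,I-Q)$, the union bounds that compare candidate directions with $I$, and the idea of checking the line search at its two endpoints.
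Clean-up arguments such as that of \cite{DMWX} use the fact that a few errors change common-neighbor counts only slightly; Eq.~\eqref{eq:lip} is a bilinear form of this fact.
Property (a) is a sharpness condition, and it is classical that such conditions give finite termination \cite{Dunn,BF}.
Our addition is to use the optimality of the search direction a second time, through Eq.~\eqref{eq:key}, to force a full step even when the start is far from $I$.
\end{remark}

\subsection{Implications and limits of the theory}

\subsubsection{Local maxima}

When (a) and (b) hold, Lemma~\ref{lem:step} gives a segment of strict ascent from every admissible $D\ne I$.
No such $D$ is therefore a local maximum of the relaxation.
In the setting of Theorem~\ref{thm:hom}, this excludes every local maximum other than $I$ with trace at least $\ell$.

\subsubsection{The failure probability}

Theorems 3 and 4 of \cite{FSL} state the failure probability as
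\begin{equation}\label{eq:printed}
2\exp\bigl\{-\Theta\bigl(C^4\epsilon^{-2}n^{2-\delta}\log n\bigr)\bigr\}.
\end{equation}
Their proof, however, passes through \cite[Corollary 10]{FSL}, whose exponent has order $C^2n/\epsilon$, as ours does.
The familiar obstruction of two nearly interchangeable vertices shows that no proof can give Eq.~\eqref{eq:printed}.

\begin{proposition}\label{prop:lower}
Fix $p,r\in(0,1)$ and let $(A,B)\sim\CER(pJ,rJ)$.
With probability at least $[p(1-p)(1-r)]^2\,2^{3-n}$, the iterates of FAQ started at the transposition of vertices $1$ and $2$ never reach $I$.
Consequently, Theorems 3 and 4 of \cite{FSL} are both false with the bound in Eq.~\eqref{eq:printed}, and the linear order in $n$ of the exponents in Theorems~\ref{thm:hom} and~\ref{thm:het} is optimal.
\end{proposition}

\section{Discussion}

The deterministic lemma replaces three parts of the proof in \cite{FSL}: the line search analysis in its Theorem 9, the uniform one-step result in its Corollary 10, and the step size estimate in its Proposition 12.
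No tail bound comparing two arbitrary directions is needed, which is why Eq.~\eqref{eq:old} is used only at $Q=I$.
The intermediate scale $m$ and the representation of each edge pair by three independent Bernoulli variables also disappear.

The lemma also treats fractional starts directly.
Proposition 12 of \cite{FSL} concerns permutations of trace at most $n-2m$, so linearity alone does not extend it to mixtures that put some weight on permutations near $I$.

We do not know whether the dependence on $c$ in Eq.~\eqref{eq:size} is optimal.

\appendix

\section{Propositions}

We start with a standard variance form of the bounded differences inequality (compare \cite{Freedman,KSV}), and include the usual martingale proof.

\begin{proposition}\label{prop:conc}
Let $Z$ be a function of at most $N$ independent, finitely valued random variables $\xi_i$.
Suppose that changing one variable changes $Z$ by at most $M$, and that each $\xi_i$ differs from an independent copy $\xi_i'$ with probability at most $q$.
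Then, for $0<t\le MqN$,
\[
\Pr[Z\le\Ex Z-t]\le\exp\Bigl\{-\frac{t^2}{2M^2qN}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Let $\Delta_i=\Ex[Z\mid\xi_1,\dots,\xi_i]-\Ex[Z\mid\xi_1,\dots,\xi_{i-1}]$.
Given the earlier variables, $\Delta_i=\phi(\xi_i)$ has mean zero, and any two values of $\phi$ differ by at most $M$.
Hence $|\Delta_i|\le M$, and its conditional variance is $\frac12\Ex(\phi(\xi_i)-\phi(\xi_i'))^2\le M^2q/2$.
Take $\lambda=t/(M^2qN)\le1/M$.
Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^{-\lambda\Delta_i}$ is at most $e^{\lambda^2M^2q/2}$.
Thus $\Ex e^{-\lambda(Z-\Ex Z)}\le e^{\lambda^2M^2qN/2}=e^{\lambda t/2}$, and Markov's inequality gives the bound $e^{-\lambda t/2}$.
\end{proof}

The next computation is needed only for the homogeneous model.

\begin{proposition}\label{prop:mean}
Let $(A,B)\sim\CER(pJ,rJ)$ and $s=rp(1-p)$.
For $D\in\DSM$ and $Q,Q'\in\PM$,
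\[
\Ex F(D,Q-Q')\ge s\tr(D)\tr(Q-Q')-d(Q)-d(Q').
\]
In particular, $\Ex F(D,I-Q)\ge(s\tr(D)-1)\,d(Q)$.
\end{proposition}

\begin{proof}
We have $\Ex A=\Ex B=p(J-I)$ and $(J-I)D(J-I)=(n-2)J+D$.
The covariance of $A_{ij}$ and $B_{kl}$ is $s$ if $\{i,j\}=\{k,l\}$ and $i\ne j$, and is zero otherwise.
Therefore
\[
\Ex[ADB]=p^2(n-2)J+s\tr(D)\,I+H,
\]
where $H_{ii}=(p^2-s)D_{ii}$ and $H_{il}=p^2D_{il}+sD_{li}$ for $l\neq i$.
The entries of $H$ lie in $[-s,p^2+s]$, an interval of length at most $p^2+2p(1-p)\le1$.

Take the entrywise inner product with $Q-Q'$.
The first term gives $0$ and the second gives $s\tr(D)\tr(Q-Q')$.
The third gives at least $-1$ for each row in which $Q$ and $Q'$ differ, and there are at most $d(Q)+d(Q')$ such rows.
\end{proof}

\section{Main Lemma}

This is the only tail bound that we apply.

\begin{lemma}\label{lem:tail}
Let $(A,B)\sim\CER(\Lambda,R)$, and let $P,Q\in\PM$ with $d(Q)=k>0$.
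For $0<h\le vn$,
\[
\Pr\bigl[F(P,I-Q)\le\Ex F(P,I-Q)-hk\bigr]\le\exp\Bigl\{-\frac{h^2k}{128\,vn}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Define $\pi,\sigma$ by $P_{j\pi(j)}=Q_{i\sigma(i)}=1$, and let $S$ be the set of $k$ vertices moved by $\sigma$.
Then
\[
Z:=F(P,I-Q)=\sum_{i\in S}\sum_{j=1}^nA_{ij}\bigl(B_{\pi(j)i}-B_{\pi(j)\sigma(i)}\bigr).
\]
Since $\sigma(S)=S$, this depends only on the independent variables $\xi_e=(A_e,B_e)$ for vertex pairs $e$ that meet $S$.
There are at most $nk$ of these.
Each differs from an independent copy with probability at most $2v+2v=4v$.

When the sum is expanded, each $A_e$ and each $B_e$ occurs in at most two products with a plus sign and at most two with a minus sign, one for each ordering of $e$.
Changing either of them changes $Z$ by at most $2$, so changing $\xi_e$ changes $Z$ by at most $4$.
Apply Proposition~\ref{prop:conc} with $N=nk$, $M=4$, $q=4v$ and $t=hk$.
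\end{proof}

\section{Uniform Bound}

We first analyze a single step for a fixed pair of graphs, and then prove the theorems.

\subsection{In one step}

\begin{lemma}\label{lem:step}
Let $A,B$ be adjacency matrices and $\gamma>0$.
Suppose that
\begin{equation}\label{eq:margin}
F(I,I-P)\ge\gamma\,d(P)\qquad\text{for all }P\in\PM .
\end{equation}
Let $Q$ be any search direction at $D\in\DSM$.
\begin{enumerate}
\item[(i)] If $d(D)<\gamma/2$, then $Q=I$.
\item[(ii)] If $d(Q)<\gamma/6$, then the next iterate is $Q$.
If also $D\ne I$, then $Q\ne D$ and the objective increases strictly along the segment from $D$ to $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X\in\DSM$, the positive entries of $I-X$ sum to $d(X)$ and the negative entries sum to $-d(X)$.
So for $X,Y\in\DSM$, the positive products $(I-X)_{jk}(I-Y)_{il}$ sum to $2d(X)d(Y)$ and the negative ones sum to $-2d(X)d(Y)$.
The coefficients in Eq.~\eqref{eq:F} are $0$ or $1$, and therefore
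\begin{equation}\label{eq:lip}
|F(I-X,I-Y)|\le2\,d(X)\,d(Y).
\end{equation}

Put $U=I-D$, $V=I-Q$, $a=d(D)$ and $b=d(Q)$.
Since $Q$ is a search direction, $F(D,I)\le F(D,Q)$, that is, $F(I-U,V)\le0$.
Hence
\begin{equation}\label{eq:key}
\gamma b\le F(I,V)\le F(U,V)\le2ab .
\end{equation}
So either $b=0$ or $a\ge\gamma/2$, which proves (i).

Now let $b<\gamma/6$.
In both of these cases $b\le a$.
If $a=0$, then $D=Q=I$ and we are done, so assume $a>0$.
By Birkhoff's theorem, Eq.~\eqref{eq:margin} extends to $\DSM$, so $F(I,U)\ge\gamma a$.
With Eqs.~\eqref{eq:lip} and~\eqref{eq:key}, this gives
\begin{align*}
F(Q,Q-D)&=F(I,U)-F(I,V)-F(V,U)+F(V,V)\\
&\ge\gamma a-2ab-2ab-2b^2\ \ge\ (\gamma-6b)\,a\ >\ 0 .
\end{align*}
Also $F(D,Q-D)\ge0$, because $Q$ maximizes $F(D,\cdot)$ over $\PM$ and hence over $\DSM$.
The derivative of the objective along $D+t(Q-D)$ is
\[
2(1-t)\,F(D,Q-D)+2t\,F(Q,Q-D),
\]
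which is positive for $0<t\le1$.
This proves (ii).
\end{proof}

\subsection{In two steps}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Put $\gamma=cn/2$ and $\theta=c^2n/(512v)$.
Eq.~\eqref{eq:size}, together with $c\le v\le1$ and $\ell\le n$, gives $3\log n\le\theta\le n$.

\emph{The margin at $I$.}
Since $I$ is admissible, $\Ex F(I,I-Q)\ge2\gamma\,d(Q)$ for all $Q\in\PM$.
By Lemma~\ref{lem:tail} with $h=\gamma$, Eq.~\eqref{eq:margin} fails with probability at most
\[
\sum_{k=2}^n\bigl(ne^{-\theta}\bigr)^k\le n^3e^{-2\theta}\le e^{-\theta}.
\]

\emph{The first direction.}
Apply Lemma~\ref{lem:tail} with $h=c\ell/2$ to all $P,Q\in\PM$ with $d(Q)\ge\gamma/6=cn/12$.
Every such pair satisfies
\begin{equation}\label{eq:far}
F(P,I-Q)\ge\Ex F(P,I-Q)-\tfrac12c\ell\,d(Q),
\end{equation}
except on an event whose probability, by Eq.~\eqref{eq:size}, is at most
\[
(n!)^2\exp\Bigl\{-\frac{c^3\ell^2}{6144\,v}\Bigr\}\le n^{2n}n^{-3n}\le e^{-\theta}.
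\]

\emph{Conclusion.}
Suppose that Eqs.~\eqref{eq:margin} and~\eqref{eq:far} hold, and let $D_0$ be admissible.
By Birkhoff's theorem, Eq.~\eqref{eq:far} remains true with $D_0$ in place of $P$.
So every $Q\in\PM$ with $d(Q)\ge\gamma/6$ has $F(D_0,I-Q)\ge\frac12c\ell\,d(Q)>0$ and is not a search direction at $D_0$.
Thus $d(Q_0)<\gamma/6$, and Lemma~\ref{lem:step}(ii) gives $D_1=Q_0$.
Parts (i) and (ii) together send every matrix of loss less than $\gamma/2$ to $I$.
This applies to $D_1$ and to $I$ itself, so $D_k=I$ for all $k\ge2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hom} and~\ref{thm:het}]
If $\ell>n$, there is no start to consider.
Otherwise, apply Theorem~\ref{thm:gen} with $c=C/2$.
Since $\epsilon\ge3v\ge3C$,
\[
c^3\ell^2=\frac{\epsilon^2}{2C}\,n^{1+2\delta}\ge\frac92\,v\,n^{1+2\delta}\ge18432\,v\,n\log n
\qquad\text{and}\qquad
\frac{c^2n}{512\,v}\ge\frac{C^2n}{700\,\epsilon}.
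\]
It remains to check that the stated starts, which include $I$, are admissible.
For Theorem~\ref{thm:het}, both sides of Eq.~\eqref{eq:ass} are linear in $P$, so the inequality passes to convex combinations.
For Theorem~\ref{thm:hom}, use Proposition~\ref{prop:mean}: since $C\ell\ge2$, we have $C\tr(D)-1\ge c\tr(D)$ whenever $\tr(D)\ge\ell$.
\end{proof}

\section{Lower Bound}

This section is not used in the convergence proof.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $T$ be the transposition.
Then
\[
F(I,I)-F(T,T)=2\sum_{k=3}^n(A_{1k}-A_{2k})(B_{1k}-B_{2k}).
\]
Consider the event that $(A_{13},B_{13})=(1,0)$, that $(A_{23},B_{23})=(0,1)$, and that $A_{1k}=A_{2k}$ for every $k\ge4$.
These conditions are independent.
The first two each have probability $p(1-p)(1-r)$, and each of the other $n-3$ has probability $p^2+(1-p)^2\ge1/2$.
On this event $F(T,T)=F(I,I)+2$.
FAQ never decreases the objective, so its iterates from $T$ never reach $I$.

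For large $n$ we have $\tr(T)=n-2\ge\ell$, so $T$ is among the starts covered by \cite[Theorem 3]{FSL}.
This contradicts Eq.~\eqref{eq:printed}.
For \cite[Theorem 4]{FSL} we must also check its hypothesis, Eq.~\eqref{eq:old}.
Take $C=rp(1-p)/2$ and $\delta\in(1/4,1/2)$, so that $2m+1\le C\ell$ for large $n$.
If $d(Q)<m$ and $u=\tr(Q-Q')\ge1$, then
\[
d(Q)+d(Q')=2d(Q)+u\le(2m+1)u\le C\ell u .
\]
For $P\in\PM_{n,\ell}$, Proposition~\ref{prop:mean} now gives
\[
\Ex F(P,Q-Q')\ge2C\tr(P)\,u-C\ell u\ge C\tr(P)\,u,
\]
which is Eq.~\eqref{eq:old}.
\end{proof}

\end{document}
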